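# Limits of Linear Recurrence: A Depth Dichotomy for State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent layers are widely used in language models, yet they have trouble composing long sequences of permutations. Existing explanations either rest on a circuit conjecture or hold the model fixed while the input grows. We determine, unconditionally, the depth that state tracking requires when the transitions are contractions, commuting or not. The answer depends only on their orthogonal factors. Suppose these act blockwise through a fixed compact group $\Gamma$. A regular language is recognized in constant depth if every non-abelian simple group dividing its syntactic monoid is a quotient of a closed subgroup of $\Gamma$. Otherwise, on inputs of length $n$, constant depth at logarithmic precision requires polynomial width, and polylogarithmic size requires depth $\Theta(\log\log n)$. For the hard groups the optimal depth is $(1+o(1))\log_2\log_2 n$. In particular, this is the depth at which Gated DeltaNet without negative eigenvalues composes permutations of five objects. The lower bounds hold on random inputs, allow arbitrary feed-forward blocks and positional encodings, and extend to Chain-of-Thought.

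## 1 Introduction

To follow a program, a game or a story, a model must apply a long sequence of updates to a small state. This is iterated function composition on a fixed domain, usually called *state tracking*. It is a standard test for State Space Models (SSMs), and it has motivated richer transitions, from the diagonal gates of Mamba (Gu and Dao, 2023) to the delta rule (Yang et al., 2025) and reflections (Grazzi et al., 2025).

Zubić et al. (2025) proved composition lower bounds for one SSM layer and conjectured that constantly many layers would not suffice either. Zubić et al. (2026) confirmed this for functions given by large tables. Both proofs use communication complexity. That method gives nothing on a fixed domain, where a constant number of bits describes the effect of any part of the input.

Two kinds of results are available for fixed domains. Diagonal SSMs cannot compose permutations of five objects unless $\mathbf{TC}^0=\mathbf{NC}^1$ (Merrill et al., 2024). Also, various *fixed* finite-precision models must eventually fail on long inputs (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). For non-commuting transitions such as the delta rule, we know of no earlier lower bound, even a conditional one, for deep models whose width and precision grow with the input.

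We prove such a bound and match it. Write each transition as an orthogonal matrix times a damping matrix, and suppose the orthogonal factors are block diagonal with blocks in a compact group $\Gamma$. Our contributions are the following.

1. **A lower bound.** Let $G$ be a non-abelian finite simple group that is not a quotient of a closed subgroup of $\Gamma$. At logarithmic precision, a constant number $L$ of layers needs width $n^{\Omega(1/(L2^L))}$ to beat guessing the product of $n$ random elements of $G$. Polylogarithmic size needs $\log\log n-O(\log\log\log n)$ layers (Theorem 1).
2. **A matching construction.** The gated delta rule without negative eigenvalues tracks every finite group with constant width and $\lceil\log\log n\rceil+1$ layers (Theorem 2).
3. **Chain-of-Thought (CoT).** Tokens generated after the prompt do not help, and a model that rereads the prompt needs polynomially many passes (Theorem 3).
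4. **A classification.** For every $\Gamma$, each regular language needs either constant depth or depth $\Theta(\log\log n)$, and an algebraic criterion decides which (Theorem 4).

For example, with arbitrary contractive $3\times3$ blocks, five objects can be tracked in constant depth and width, while six cannot. Both problems are $\mathbf{NC}^1$-complete (Barrington, 1989), so completeness for circuit classes does not distinguish them.

The main idea is that, after a long enough block of input, the state of a layer can be revealed to high accuracy while revealing almost nothing about the product of the block. The next layer then faces the same problem, with blocks in place of tokens.

## 2 Relation of SSMs to Compact Groups

Logarithms are in base 2, and norms are Euclidean or operator norms unless stated otherwise. Fix a closed subgroup $\Gamma\le O(k)$. For $d$ a multiple of $k$, let $\Gamma_d$ be the group of block-diagonal $d\times d$ matrices with blocks in $\Gamma$. A finite group is *involved* in $\Gamma$ if it is the image of a closed subgroup of $\Gamma$ under a continuous homomorphism.

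**Definition 1 (Dissipative transition).** Let $\kappa\ge1$ be an integer. A matrix $A$ is *$\kappa$-dissipative* if some $U\in\Gamma_d$, called a *lossless part* of $A$, satisfies
$$\|Ax-Ux\|^2\le\kappa\,\big(\|x\|^2-\|Ax\|^2\big)\qquad\text{for all }x. \tag{1}$$

Such a matrix has norm at most 1. We use two facts.

- If $A=US$ with $U\in\Gamma_d$ and $S$ symmetric with spectrum in $[0,1]$, then $A$ is 1-dissipative, because $(1-s)^2\le1-s^2$ on $[0,1]$. Spectrum in $[-1+\eta,1]$ gives $\kappa=\lceil2/\eta\rceil$. The matrix $S$ may be dense.
- If $A$ is $\kappa$-dissipative and $A'$ is $\kappa'$-dissipative, then $A'A$ is $(\kappa+\kappa')$-dissipative with lossless part $U'U$. Indeed, $\|A'Ax-U'Ux\|\le\|A'Ax-U'Ax\|+\|Ax-Ux\|$, and Cauchy–Schwarz gives (1).

These facts and the polar decomposition give the following table, with $\kappa$ constant in each row.

| Transitions | $\Gamma$ | Non-abelian simple groups involved |
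|---|---|---|
| Mamba and gated linear attention; DeltaNet, Gated DeltaNet and Kimi Delta Attention with step size $\beta\le2-\eta$ | trivial | none |
| Signed or complex diagonal gates and rotary factors, possibly multiplied by the above | $O(2)$ | none |
| Arbitrary contractive $3\times3$ blocks | $O(3)$ | $\mathsf A_5$ only |
| Arbitrary contractive heads of dimension $k$, including reflections | $O(k)$ | depends on $k$ |

## 3 Background

**Definition 2 ($\Gamma$-SSM).** A $\Gamma$-SSM with $L$ layers, dimension $d$ and precision $p$ starts from the features $x^0_t=w_t$, the input tokens. Layer $\ell$ computes
$$h_t=A_th_{t-1}+b_t\in\mathbb R^d,\qquad y_t=h_t+\xi_t,\qquad x^\ell_t=F_\ell(t,x_t^{\ell-1},y_t).$$
Here $A_t$ and $b_t$ are arbitrary functions of $(\ell,t,x_t^{\ell-1})$. Each $A_t$ is $\kappa$-dissipative, and the entries of $h_0$ and $b_t$ have absolute value at most $2^p$. The $\xi_t$ are independent and uniform on $[-2^{-p},2^{-p}]^d$. Each $F_\ell$ is an arbitrary, possibly randomized, measurable map with finite range. The output at time $t$ is $x_t^L$.

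The whole model may depend on $n$. Unless it appears explicitly, $\kappa$ is a constant.

**Remark.** The recurrence is exact, and $\xi_t$ stands for the round-off made when the state is read. Our lower bounds therefore cover three familiar settings.

- Networks that are correct under all read errors of size at most $2^{-p}$.
- Exact rational arithmetic on $p$-bit values, as in Merrill et al. (2026). Distinct values are $2^{-O(p)}$ apart, so at precision $O(p)$ the map $F_\ell$ can remove the noise.
- Real-valued networks whose position-wise maps, including the output probabilities, are $2^p$-Lipschitz and bounded by $2^p$. Each layer amplifies errors by $(2^pnd)^{O(1)}$, so precision $O(L(p+\log nd))$ reproduces the output distribution up to $1/n$.

A *source* of length $r$ is a sequence of independent, finitely valued *entries* $(X_i,g_i)$, where each *label* $g_i$ is uniform on a finite group $G$. The data $X_i$ may depend on $g_i$ in any way. The *product* of the source is $g=g_r\cdots g_1$.

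A random variable $Z$ is *$\varepsilon$-blind* if $(Z,g)$ is within total variation distance $\varepsilon$ of $(Z,g')$, where $g'$ is uniform and independent of $Z$. An *$\varepsilon$-estimate* of a vector or matrix is a finitely valued random variable that is always within $\varepsilon$ of it. It is computed from the source and fresh randomness, by a rule that may depend on the law of the source.

**Lemma 1 (Regrouping).** Cut a source into $m$ consecutive parts. Let $Z=(Z_1,\dots,Z_m)$ be finitely valued, with $Z_i$ computed from part $i$, from $Z_{<i}$ and from fresh randomness. Suppose that, for every value of $Z_{<i}$, the variable $Z_i$ is $\varepsilon$-blind to the product of part $i$. Then:

(a) The parts can be given new labels so that, conditioned on $Z$, they form a source of length $m$. The product of the new labels differs from $g$ with overall probability at most $m\varepsilon$.

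(b) $Z$ is $(2\varepsilon)^m$-blind.

*Proof.* For fixed $Z$, the joint probability is a product of one factor per part. So the parts are conditionally independent, and the law of part $i$ depends only on $Z_{\le i}$. Let $\mu_i$ be the conditional law of its product, and let $\delta_i$ be the distance from $\mu_i$ to the uniform law $u$. By assumption, $\mathbb E[\delta_i\mid Z_{<i}]\le\varepsilon$.

For (a), couple each $\mu_i$ optimally with $u$, independently over $i$. For (b), the conditional law of $g$ minus $u$ is the convolution of the differences $\mu_i-u$. Its $\ell_1$ norm is at most $\prod_i2\delta_i$, whose expectation is at most $(2\varepsilon)^m$. ∎

## 4 State Tracking Requires Deep or Wide Models

In the *composition problem* for a finite group $G$, the prompt is $w_1,\dots,w_n\in G$ and the answer is $w_n\cdots w_1$. In this section, $G$ is non-abelian, simple and not involved in $\Gamma$. Constants $C$ depend only on $G$ and $\Gamma$.

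**Theorem 1.** Consider a $\Gamma$-SSM with parameters $L,d,p,\kappa$, and put $q=p+5\lceil\log n\rceil+2$. Suppose that, for some $4\le D\le q$,
$$\log n\ \ge\ C\,2^L\Big(\log\kappa+\frac qD+\log D\cdot\log(dq)\Big). \tag{2}$$
Then, on a uniformly random prompt, the final output is $(1/n)$-blind to the answer. In particular, it is correct with probability at most $1/|G|+1/n$.

Taking $D=q$, or $D$ a large constant multiple of $2^L$, gives the two cases of the following corollary.

**Corollary 1.** Suppose the accuracy exceeds $1/|G|+1/n$.

(a) If $d$ and $p$ are polylogarithmic in $n$, then $L\ge\log\log n-O(\log\log\log n)$.

(b) If $L$ is constant and $p=O(\log n)$, then $d\ge n^{\Omega(1/(L2^L))}$.

The proof treats the lossless parts first, then one full layer, and finally the stack. In Lemmas 3–5, $q\ge4$ is an arbitrary integer.

### The lossless part

Consider words in the free group with one generator for each $a\in G$. Write $W(G)$ for the value of $W$ when generator $a$ is sent to $a$. For $\gamma\in\Gamma^G$, write $W(\gamma)$ for its value when generator $a$ is sent to $\gamma_a$.

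We need short words that almost vanish on $\Gamma$ but take prescribed values in $G$. The commutator iteration below comes from the construction of almost laws by Thom (2013) and Lindenstrauss.

**Lemma 2.** For every integer $s\ge2$ and every $a\in G$, there is a word $W_a$ of length at most $s^C$ such that $W_a(G)=a$ and $\|W_a(\gamma)-I\|\le2^{-s}$ for all $\gamma\in\Gamma^G$.

*Proof.* Since $G$ equals its commutator subgroup, we can fix $c$ and write each $a\in G$ as a product of $c$ commutators. A *system* is a family $W=(W_a)$ with $W_a(G)=a$. Its *defect* at $\gamma$ is $2c\max_a\|W_a(\gamma)-I\|$, which is at most $4c$.

Given systems $W$ and $W'$, form a system $W*W'$ by replacing each commutator $[b,b']$ in the expression for $a$ with $[W_b,W'_{b'}]$. The maximal length grows by a factor of at most $4c$. Orthogonal matrices satisfy
$$\|[U,V]-I\|\le2\|U-I\|\,\|V-I\|,\qquad\|UV-I\|\le\|U-I\|+\|V-I\|.$$
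Hence the defect of $W*W'$ is at most the product of the two defects.

Fix $\gamma$, and let $H\le\Gamma\times G$ be the closure of the group generated by the pairs $(\gamma_a,a)$. The subgroup $N=\{a:(I,a)\in H\}$ is normal in $G$. If $N$ were trivial, the compact group $H$ would be the graph of a continuous homomorphism from a closed subgroup of $\Gamma$ onto $G$. This is excluded, so $N=G$. Thus some system has defect below $1/2$ at $\gamma$, and therefore on a neighborhood of $\gamma$.

Cover the compact space $\Gamma^G$ by $M$ such neighborhoods, with systems $W^1,\dots,W^M$. Replace each $W^i$ by $W^i*W^i$ repeatedly, until its defect on its own neighborhood is at most $\frac12(4c)^{-M}$. Then $W^1*\dots*W^M$, bracketed in any way, has defect at most $1/2$ everywhere. Squaring this system $j=\lceil\log s\rceil$ times gives defect at most $2^{-s}$ and length $O((4c)^j)$. ∎

**Lemma 3.** There is an integer $C$ such that the following hold for every source of length $r\ge(dq)^C$.

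(a) If entry $i$ determines $U_i\in\Gamma_d$, then $U_r\cdots U_1$ has a $2^{-q}$-blind $2^{-q}$-estimate.

(b) If entry $i$ determines $b_i\in\mathbb R^d$, and always $\|\sum_ib_i\|\le2^q$, then $\sum_ib_i$ has a $2^{-q}$-blind $2^{-q}$-estimate.

*Proof.* (a) Put $\theta=2^{-q-1}$. Let $\varphi$ be the probability density on $\Gamma_d$, with respect to Haar probability measure, that is proportional to $\max(0,\theta-\|Y-I\|)$. The group is covered by $O(d/\theta)^{d^2}$ sets of diameter $\theta/2$. So the ball of radius $\theta/2$ has measure at least the inverse of this number. Hence $\varphi$ is bounded by $B$ and is $B$-Lipschitz, where $\log B=(dq)^{O(1)}$.

Draw $V$ from $\varphi$ and let $Y=VU_r\cdots U_1$. The estimate is $Y$ rounded to a finite $\theta$-net. It remains to show that $Y$ is blind.

On $L^2(\Gamma_d\times G)$, with Haar probability measure, define the unitary shifts
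$$(\rho_{U,a}v)(Y,x)=v(YU^{-1},xa^{-1}),$$
and let $\Phi_i=\mathbb E\,\rho_{U_i,g_i}$. Put $v_0(Y,x)=\varphi(Y)(\mathbf 1[x=1]-1/|G|)$. By independence, the distance in the definition of blindness is at most $|G|\,\|\Phi_1\cdots\Phi_rv_0\|$. The function $v_0$ is $B$-Lipschitz in $Y$ and sums to zero over $x$. Shifts and averages preserve both properties.

Apply Lemma 2 with $s=(dq)^{O(1)}$ so large that $B2^{-s}\le2^{-q}/(2|G|)$, and let $\Lambda=(dq)^{O(1)}$ bound the word lengths. We claim that every $v$ with the two properties and with $\|v\|\ge2^{-q}/|G|$ satisfies
$$\|\Phi_iv\|^2\le\Big(1-\frac1{16|G|\Lambda^2}\Big)\|v\|^2. \tag{3}$$

Sample $\gamma_a$ from the law of $U_i$ given $g_i=a$. This writes $\Phi_i$ as an average of operators $\Phi=\frac1{|G|}\sum_a\rho_{\gamma_a,a}$, so it suffices to treat one of them. After multiplying $\Phi$ on the left by a unitary shift, we may assume $\gamma_1=I$. Write $\|\Phi v\|^2=(1-\eta)\|v\|^2$. Then
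$$\frac1{|G|}\sum_a\|\rho_{\gamma_a,a}v-\Phi v\|^2=\eta\|v\|^2.$$
One of these shifts is the identity. So each of them, and its inverse, moves $v$ by at most $2\sqrt{|G|\eta}\,\|v\|$.

Now follow the word $W_a$. Lemma 2 applies in every diagonal block, so $\|W_a(\gamma)-I\|\le2^{-s}$. The Lipschitz property gives
$$\|\rho_{I,a}v-v\|\le2\Lambda\sqrt{|G|\eta}\,\|v\|+B2^{-s}\le\Big(2\Lambda\sqrt{|G|\eta}+\tfrac12\Big)\|v\|.$$
The average of $\rho_{I,a}v$ over $a$ is zero. Hence $2\Lambda\sqrt{|G|\eta}\ge1/2$, which proves (3).

Finally, $\|v_0\|\le B$ and no $\Phi_i$ increases norms. So the norm is below $2^{-q}/|G|$ after $(dq)^{O(1)}$ steps.

(b) The abelian group $SO(2)$ does not involve $G$. Apply (a) to it, with block $j$ of $U_i$ the rotation by the angle $2^{-q}b_{i,j}$, and with $2q+d+1$ in place of $q$. Every total angle lies in $[-1,1]$, so the estimate determines the sum to within $2^{-q}$. ∎

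### One full layer

Lossy transitions do not lie in a compact group, and they can imitate rotations for a long time, as Section 5 shows. We will prove that, once most entries are fixed, their effect is close to a polynomial of low degree in the remaining entries. The next lemma handles such polynomials. From now on, $D$ is a power of two with $4\le D\le q$.

**Lemma 4.** There is an integer $m$ with $d\le m\le(dq)^{C\log D}$ such that the following holds if $m\le2^q$. Take a source of length $m$ and $d\times d$ matrix polynomials $M_i(z)=N_i+zE_i$. Suppose $N_i$ is fixed with $\|N_i\|\le1$, and entry $i$ determines $E_i$ with $\|E_i\|\le2^{5q}$. Then the sum of the coefficients of $z^0,\dots,z^{D-1}$ in $M_m(z)\cdots M_1(z)$ has a $2^{-q}$-blind $2^{-3q}$-estimate.

*Proof.* Work modulo $z^D$. Norm a polynomial by the sum of the norms of its coefficients; this norm is submultiplicative. Substitute $z/(m2^{5q})$ for $z$, so that $\|M_i\|\le1+1/m$. Put $q'=8qD$. Let $s$ be the length in Lemma 3(b) for dimension $Dd^2$ and parameter $q'$, and let $m=s^{\log D}$.

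We proceed in rounds $j=0,\dots,\log D-1$. At the start of round $j$, conditioned on all earlier estimates, we have a source with one factor per entry, and every factor is *fixed modulo $z^{2^j}$*. This holds for $j=0$.

Split each factor into its fixed part and a multiple of $z^{2^j}$, and expand a product of $s$ consecutive factors. Terms containing two of these multiples vanish modulo $z^{2^{j+1}}$. So, modulo $z^{2^{j+1}}$, the product is a sum of $s$ terms, each determined by one entry.

Estimate this sum by Lemma 3(b). Overwrite the coefficients of degree below $2^{j+1}$ in the product with the estimate, which changes the product by at most $\eta=\sqrt D\,2^{-q'}$. Do this for each part of $s$ factors. Lemma 1(a) gives the source for the next round.

By induction, a factor built from $\nu$ original factors with $\mu$ overwrites differs from their true product by at most
$$(1+1/m)^\nu\big((1+\eta)^\mu-1\big).$$
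There are fewer than $m$ overwrites, and $m\eta\le1$. So all products have norm below 8, which justifies the use of Lemma 3(b), and the final error is at most $6m\eta$.

After the last round one factor remains, and the estimates determine it. Undoing the substitution multiplies the error by at most $2^{6qD}$, and $6m\eta\,2^{6qD}\le2^{-3q}$. The final label is uniform given the estimates, and it differs from $g$ with probability at most $m2^{-q'}\le2^{-q}$. ∎

**Lemma 5.** There is an integer $R$ with $2d\le R\le2^{Cq/D}(dq)^{C\log D}$ such that the following holds for all positive integers $\sigma,K$ with $r=\sigma KR\le2^q$. Take a source of length $r$ whose entry $i$ determines a map $f_i(h)=A_ih+b_i$, with $A_i$ $K$-dissipative and $\|b_i\|\le2^q$. Then, for every fixed $h$ with $\|h\|\le2^q$, the vector $f_r\circ\dots\circ f_1(h)$ has a $2^{-\sigma}$-blind $2^{-q}$-estimate.

*Proof.* Let $r_1$ be the length in Lemma 3(a) for parameter $2q$, and let $m$ be the length in Lemma 4 for dimension $d+1$. Set
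$$\lambda=2^{\lceil18q/D\rceil},\qquad K_1=Kr_1,\qquad r_0=2^{11}K_1dm^2(\lambda m)^4,\qquad R=r_0r_1/K.$$
Then $R$ does not depend on $K$ and satisfies the stated bounds.

Cut the source into $\sigma$ segments of length $r_0r_1$. For each segment we will find a $\frac14$-blind $2^{-2q}$-estimate of its final state, starting from the previous estimate. This suffices by Lemma 1(b), since the maps are contractions and $\sigma2^{-2q}\le2^{-q}$. Every state below is reached from $h$ by at most $r$ maps and errors totalling at most 1. So it has norm at most $2^{3q}$.

*Step 1: reveal the lossless parts.* Cut the segment into $r_0$ parts of length $r_1$. For each part, Lemma 3(a) gives an estimate $\hat U_i$ of the product of its lossless parts. Condition on these estimates and apply Lemma 1(a). This costs $r_02^{-2q}\le2^{-q}$ in blindness.

We now have a source of length $r_0$. Write $f_i(h)=A_ih+b_i$ again for its composite maps. The matrices $\hat U_i$ are fixed, and (1) gives
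$$\|A_iy-\hat U_iy\|^2\le2K_1\big(\|y\|^2-\|A_iy\|^2\big)+2^{1-4q}\|y\|^2. \tag{4}$$

*Step 2: find weakly interacting positions.* Let $(\bar f_i)$ be an independent copy of $(f_i)$. Put $\Delta_i=A_i-\bar A_i$ and $P_{t,s}=\bar A_{t-1}\cdots\bar A_{s+1}$.

Fix $s$ and a column of $\Delta_s$, and let $y_t$ be its image under $P_{t,s}$. Then $\|y_t\|\le2$ and $y_{t+1}=\bar A_ty_t$. Moreover, $y_t$ is independent of $A_t$ and $\bar A_t$. By (4),
$$\mathbb E\|\Delta_ty_t\|^2\le4\,\mathbb E\|\bar A_ty_t-\hat U_ty_t\|^2\le8K_1\,\mathbb E\big(\|y_t\|^2-\|y_{t+1}\|^2\big)+2^{5-4q}.$$
The sum over $t$ telescopes. Summing also over the columns gives, in Frobenius norm,
$$\sum_{t>s}\mathbb E\|\Delta_tP_{t,s}\Delta_s\|_F^2\le36K_1d.$$

A random set of $m$ positions contains a given pair with probability at most $m^2/r_0^2$. So there is a fixed set $J$ of $m$ positions on which these expectations, summed over all pairs $s<t$, total at most $36K_1dm^2/r_0$. By Markov's inequality, with probability at least $31/32$,
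$$\|\Delta_tP_{t,s}\Delta_s\|\le(\lambda m)^{-2}\qquad\text{for all }s<t\text{ in }J. \tag{5}$$
From now on, take $\bar f_i=f_i$ for $i\notin J$. This does not change the probability of (5).

*Step 3: truncate.* Let $h_i$ and $\bar h_i$ be the trajectories of $(f_i)$ and $(\bar f_i)$ from the initial state of the segment. Put $v_i=f_i(\bar h_{i-1})-\bar f_i(\bar h_{i-1})$. Then $\|v_i\|\le2^{3q+1}$ and
$$h_i-\bar h_i=(\bar A_i+\Delta_i)(h_{i-1}-\bar h_{i-1})+v_i.$$
So $h_{r_0}-\bar h_{r_0}$ is the upper right block, at $z=1$, of the ordered product of the matrices
$$\begin{pmatrix}\bar A_i&0\\0&1\end{pmatrix}+z\begin{pmatrix}\Delta_i&v_i\\0&0\end{pmatrix}. \tag{6}$$
The second summand is zero outside $J$. The coefficient of $z^j$ in that block is therefore a sum of at most $m^j$ terms
$$P_{r_0+1,t_j}\Delta_{t_j}P_{t_j,t_{j-1}}\cdots\Delta_{t_2}P_{t_2,t_1}v_{t_1},\qquad t_1<\dots<t_j\text{ in }J.$$
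Pair off adjacent factors $\Delta$. There are at least $(j-2)/2$ pairs and at most one unpaired factor. Under (5), each term has norm at most $2^{3q+2}(\lambda m)^{2-j}$. Hence the degrees $j\ge D$ contribute at most
$$\sum_{j\ge D}2^{3q+2}m^2\lambda^{2-j}\le2^{6q}\lambda^{-D/2}\le2^{-3q}.$$

*Step 4: estimate the low degrees.* Condition on the entries outside $J$ and on the copies $\bar f_i$ inside $J$. This fixes $\bar h_{r_0}$ and the first summand in (6). The entries in $J$ still form a source. Absorb the fixed labels and matrices of the other positions into neighboring entries of $J$; the labels stay uniform.

Lemma 4 now estimates the contribution of the degrees below $D$. Adding $\bar h_{r_0}$ gives a $2^{-q}$-blind variable $Z^\circ$, which is within $2^{-2q}$ of $h_{r_0}$ whenever (5) holds.

Output $Z^\circ$ if (5) holds, and $h_{r_0}$ otherwise. This is always accurate. It differs from $Z^\circ$ with probability at most $1/32$, which costs at most $1/16$ in blindness. Including Step 1, the total is at most $2\cdot2^{-q}+1/16\le1/4$. ∎

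### The stack of layers

We allow slightly more general prompts, for use in Sections 6 and 7. Consider a sequence of at most $n$ tokens that contains a *stretch* of independent words of length $n_0$, each with a uniform label in $G$. Tokens before the stretch are fixed. Tokens after it are fixed or generated by the model. Let $q$ be as in Theorem 1.

**Lemma 6.** If the stretch has more than $(\sigma\kappa Rn_0)^{2^L}$ tokens, the run can be modified so that:

(i) every state is read with fresh noise, and lies within $n2^{-q}$ of the state that the exact recurrence gives on the same features;

(ii) the outputs from the last token of the stretch onward are jointly $n2^{-\sigma}$-blind to the product of the labels.

*Proof.* Put $r_\ell=\sigma\kappa n_{\ell-1}R$ and $n_\ell=r_\ell n_{\ell-1}$. Then $\sigma\kappa R\,n_L=(\sigma\kappa Rn_0)^{2^L}$, so the stretch has more than $n_L$ tokens. Also $d,L,r_\ell\le n$. Condition on the run before the stretch, and cut the first $n_L$ tokens of the stretch into *$\ell$-blocks* of length $n_\ell$.

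We process the layers in order and replace some states by estimates. After layer $\ell$, we maintain the following invariant. Conditioned on all estimates so far, there is a source with one entry per $\ell$-block, and each entry determines the features $x^\ell_t$ in its block. For $\ell=0$ this is the hypothesis.

Given the invariant for $\ell-1$, each entry determines the affine map that layer $\ell$ applies across its $(\ell-1)$-block. The linear part of this map is $\kappa n_{\ell-1}$-dissipative. Its offset, and every state, has norm at most $(n+1)\sqrt d\,2^p+1\le2^q$.

Go through the $\ell$-blocks from left to right. After the last read in each block, replace the state by the estimate from Lemma 5. Lemma 1(a) gives a source indexed by the $\ell$-blocks. The features $x^\ell_t$ in a block depend only on its incoming state, which is now fixed, on its entry, and on fresh randomness. Appending them to the entry restores the invariant.

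Each layer undergoes at most $n$ replacements of size $2^{-q}$, and transitions are contractions. This proves (i).

After layer $L$, one label remains, and it is uniform given all the estimates. There are at most $n$ estimates in total. So this label equals the true product over the first $n_L$ tokens, except with probability $n2^{-\sigma}$. The rest of the run depends only on the last estimate of each layer, on the remaining prompt and on fresh randomness. This proves (ii). ∎

*Proof of Theorem 1.* Round $D$ down to a power of two. By (2), Lemma 6 applies with $n_0=1$ and $\sigma=q$. It remains to compare the two runs.

Fix the prompt. Let $P$ and $P'$ be the joint laws of all reads and features in the true and modified runs. Put $\theta=n2^{p-q}$, and let $P^\pm$ be the laws for the true model with its noise range scaled by $1\pm\theta$.

By (i), the conditional density of each scalar read, under either $P$ or $P'$, is at least $1-\theta$ times its density under $P^-$. Likewise, it is at most $1+\theta$ times its density under $P^+$. There are at most $n^3$ scalar reads, so
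$$(1-\theta)^{n^3}P^-\ \le\ P,\,P'\ \le\ (1+\theta)^{n^3}P^+. \tag{7}$$
Hence $\|P-P'\|_1\le3n^3\theta\le3/(4n)$. By (ii), the true output is blind with error at most $3/(4n)+n2^{-q}\le1/n$. ∎

## 5 Doubly Logarithmic Depth Is Enough

In the proof above, each layer roughly squares the block length. The delta rule achieves this rate. A head of Gated DeltaNet with scalar values computes
$$h_t=\alpha_t\big(I-\beta_t\mathbf k_t\mathbf k_t^{\top}\big)h_{t-1}+\beta_t\mathbf k_tv_t,\qquad\|\mathbf k_t\|=1,\quad\alpha_t,\beta_t\in[0,1].$$
A stack of such layers is a $\Gamma$-SSM for every $\Gamma$.

**Theorem 2.** For every finite group $G$ and all $L,n$, there is an $L$-layer model of this form that outputs every prefix product $w_t\cdots w_1$, $t\le n$, without error. It has dimension $O(n^{2^{1-L}})$ and $p=O(1)$, with constants depending only on $G$. In particular, $\lceil\log\log n\rceil+1$ layers of constant dimension suffice.

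The construction turns a vector by many small projections, as in the quantum Zeno effect (Aharonov and Vardi, 1980).

*Proof.* Let $G$ permute the basis vectors $e_1,\dots,e_m$, and add a spare direction $e_0$.

To perform the transposition $(i\,j)$ in $\tau\ge2$ steps, put $u=(e_i-e_j)/\sqrt2$. Use $\alpha=\beta=1$, value 0, and the keys
$$-\sin\phi\;u+\cos\phi\;e_0,\qquad\phi=\pi/\tau,\ 2\pi/\tau,\ \dots,\ \pi.$$
After $l$ steps, $u$ has turned by $l\pi/\tau$ in the plane of $u$ and $e_0$, and has shrunk by the factor $\cos^l(\pi/\tau)$. Vectors orthogonal to this plane are unchanged. So on $e_0^\perp$, every partial product is within $\pi^2/(2\tau)$ of a known rotation. The full product preserves $e_0^\perp$ and is within the same distance of the transposition. With $\tau=\lfloor s/m\rfloor$, any element of $G$ can therefore be applied in $s$ steps, with error $O(1/s)$ throughout.

Cut the positions into blocks of length $s$. Say that a layer *reaches scale $s$* if each position knows the product of its own block so far and the product of the previous block, if there is one. The first layer reaches any scale $s_1$ with $2s_1$ one-dimensional heads, which are overwritten cyclically to store the last $2s_1$ tokens.

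Suppose scale $s$ has been reached. Form superblocks of $\lfloor cs\rfloor$ blocks, for a small constant $c$. The next layer has two heads. One is reset at the start of each odd superblock, and the other at the start of each even superblock. A reset uses $\alpha=0$ and writes $\sum_jj\,e_j$. The head then idles for the rest of that block. During each later block, it applies the product of the previous block.

Between resets the error is $O(cs\cdot1/s)$, which is below $1/4$ for small $c$. For a large constant $p$, the read noise is also below $1/4$. The readout undoes the rotation made in the current block, which it knows, and rounds to the nearest integer vector. Together with the information at scale $s$, this gives the product from the last reset of the head to the current position.

One head thus gives the product of the current superblock so far. Dividing it out of the other head's product gives the product of the previous superblock. So the layer reaches scale $s\lfloor cs\rfloor\ge cs^2/2$. Starting from $s_1=\lceil(2/c)\,n^{2^{1-L}}\rceil$, layer $L$ reaches a scale of at least $n$. ∎

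By Corollary 1 and Theorem 2, Gated DeltaNet of polylogarithmic size composes permutations of five objects at optimal depth $(1+o(1))\log\log n$. Raising the maximal step size from 1 to any constant below 2 does not change this.

## 6 Thought Steps Do Not Replace Depth

We consider two forms of CoT. In the usual one, the model generates tokens after the prompt. In the form defined by Zubić et al. (2025), each step is a new pass: the model reads the tokens generated so far, then the prompt, and emits one more token.

**Theorem 3.** Let $G$ be as in Theorem 1, and consider $\Gamma$-SSMs with accuracy at least $1/|G|+0.1$ on random prompts.

(a) The bounds of Corollary 1 still hold if polynomially many tokens are generated after the prompt.

(b) Let $L$ be constant and $p=O(\log n)$. If the model makes $T$ passes and each emits $v$ bits, then $Tvd\ge n^{\Omega(1/(L2^L))}$.

*Proof.* (a) Lemma 6 and (7) allow generated tokens. The greater total length changes $q$ by a constant factor.

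(b) We may assume $T\le n$, so that every pass has at most $2n$ tokens and $q=O(\log n)$. Fix a candidate chain $c=(c_1,\dots,c_T)$. Run $T$ copies of the model side by side, giving copy $j$ the prefix $c_1,\dots,c_{j-1}$ and aligning the prompts with idle steps. This is a $\Gamma$-SSM of dimension $Td$.

Let $P_c(w)$ be the probability that copy $j$ emits $c_j$ for every $j$. This is exactly the probability that the original model generates $c$ on the prompt $w$.

Suppose Lemma 6 applies with $\sigma=Tv+q$, and define $P'_c$ and $P^\pm_c$ in the same way. Both $P^+_c(w)$ and $P^-_c(w)$ sum to 1 over $c$. So (7) gives $\sum_c|P_c(w)-P'_c(w)|=o(1)$, uniformly in $w$. Each chain determines an answer. By Lemma 6(ii), the accuracy is therefore at most
$$\sum_c\Big(\frac{\mathbb E_wP'_c(w)}{|G|}+2n\,2^{-\sigma}\Big)+o(1)=\frac1{|G|}+o(1).$$
This contradicts the assumption, so $n\le(\sigma\kappa R)^{2^L}$, with $R$ taken for dimension $Td$. Choosing $D$ to be a large constant multiple of $2^L$ gives the claim. ∎

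## 7 Regular Languages Fall into Two Classes

A model *recognizes a language up to length $n$* if it classifies each nonempty word of length at most $n$ correctly with probability at least $2/3$. A group *divides* a finite monoid $M$ if it is a quotient of a group contained in $M$.

**Theorem 4.** Fix $\Gamma$ and a regular language with syntactic monoid $M$.

(a) If every non-abelian simple group dividing $M$ is involved in $\Gamma$, then the language is recognized at all lengths by a $\Gamma$-SSM with constant $L$, $d$ and $p$.

(b) Otherwise, recognition up to length $n$ with constant depth and logarithmic precision requires dimension $n^{\Omega(1)}$. With polylogarithmic dimension and precision, the optimal depth is $\Theta(\log\log n)$.

We use the theorem of Krohn and Rhodes (1965) in the following form. The minimal automaton of the language is simulated by a cascade of finitely many components. Each component is either a two-state automaton that keeps or resets its state, or a simple group dividing $M$ that acts on itself. The move of a component depends on the current letter and on the previous states of the earlier components.

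*Proof of Theorem 4.* For the upper bounds, we implement the components one after another, as Liu et al. (2023) do for Transformers.

- A two-state component is a scalar state with gate 0 or 1.
- A cyclic group is an integer counter, reduced by the readout.
- Suppose a non-abelian simple group is a continuous image of a closed subgroup $H\le\Gamma$. Lift each move to $H$, and keep the product of the lifts as $k$ column vectors. The fibers of the homomorphism are disjoint compact sets, so a constant $p$ suffices to tell them apart.
- Any other simple group takes $\lceil\log\log n\rceil+1$ layers, by Theorem 2.

After each component, one further layer with two alternately overwritten coordinates supplies its previous state. This proves (a) and the upper bound in (b).

For the lower bound, let a group $H\subseteq M$ map onto a non-abelian simple group $G$ that is not involved in $\Gamma$. For each $a\in G$, choose a nonempty word $v_a$ that represents a preimage of $a$.

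We first equalize the lengths. Put $N=|G|\,|v_1|$. The word $v_a^{N-1}v_b^{N-1}v_av_b$ maps to the commutator of $a$ and $b$, and its length is a multiple of $|v_1|$. Commutators generate $G$. So, after padding with copies of $v_1$, we obtain words $u_a$ of one common length $n_0$, with $u_a$ representing a preimage of $a$.

Form a stretch of $n-O(1)$ tokens from independent uniform words $u_a$. Label $u_a$ by $a^{-1}$, to match our order of multiplication. By the definition of $M$, finitely many pairs of a prefix and a suffix distinguish all elements of $H$. Run a constant number of copies of the model side by side for each pair, and take majorities.

The resulting $\Gamma$-SSM has dimension $O(d)$, and its outputs determine the product of the labels with probability at least $2/3$. Lemma 6 and (7) now give the bounds of Corollary 1. ∎

For the first two rows of the table in Section 2, case (a) consists exactly of the languages whose syntactic monoids contain only solvable groups.

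If the task is composition in a finite group and case (b) holds, Theorem 2 applies directly. The optimal depth then lies between $\log\log n-O(\log\log\log n)$ and $\lceil\log\log n\rceil+1$.

## 8 Related Work

**Function Composition and Chain-of-Thought.** Zubić et al. (2025, 2026) summarize a block of input by an affine map and then bound communication. We use the same summaries, but bound what they reveal about a group product. Chen et al. (2024) prove unconditional bounds for multi-layer Transformers by a layer-by-layer indistinguishability argument, again on large domains. Zubić et al. (2026) show that thought tokens *inside* the prompt allow general streaming computation, so Theorem 3 cannot extend to that setting.

**Circuit Complexity.** Merrill et al. (2024) place diagonal and time-invariant SSMs in $\mathbf{TC}^0$. Their conditional conclusion covers all polynomial widths. Ours is unconditional and covers non-commuting transitions, but only up to a fixed power of $n$, as Theorem 2 requires. Merrill et al. (2026) place general linear recurrences in $\mathbf{PNC}^1$, a class that contains every regular language.

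**Algebraic Limits of Fixed Models.** Sarrof et al. (2024) and Grazzi et al. (2025) relate eigenvalues to counting at fixed precision. Shakerinava et al. (2026) characterize the groups tracked by fixed diagonal stacks, and Heo et al. (2026) study depth through Lie algebras.

The closest precedents for our criterion concern exact tracking. Siems et al. (2026) show that a non-expansive group tracker with finitely many reachable states reduces to an orthogonal one. *Orbit* (2027) trades depth against the size of orthogonal blocks. *Lost in Rotation* (2026) studies the rank collapse of delta-rule products. Theorem 2 shows that conclusions about fixed models can fail once depth grows even very slowly.

**Mathematical Tools.** Inequality (1) with $U=I$, and its closure under products, go back to Halperin (1962). Deriving a spectral gap from short words is a standard step in the study of random walks on compact groups; see Varjú (2013). Miles and Viola (2013) use group products to hide information from restricted observers.

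## 9 Conclusion

For SSMs with contractive transitions, the orthogonal factors decide which regular languages can be recognized at constant depth and subpolynomial width. Damping can substitute for a missing simple group, but it takes $(1+o(1))\log\log n$ layers to do so. The lower bound needs no complexity conjecture.

The lower bounds do not cover softmax attention, expanding transitions, or reads of exponentially small states. They also exclude rounding used as a nonlinearity inside the recurrence, which can add power (Petty et al., 2026). The upper bounds use the general position-wise maps of Definition 2 and make no claim about training. At constant depth, a factor of order $L$ remains between the exponents in Corollary 1(b) and Theorem 2.

## References

- Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 1980.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
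- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.
- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)*, 1962.
- G. Heo, T. Ngotiaoco, K. Irie, S. Gershman and B. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. AMS*, 1965.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- *Lost in Rotation: Video world models cannot track SO(3) state.* arXiv:2612.08128, 2026.
- W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
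- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? *ICML*, 2026.
- E. Miles and E. Viola. Shielding circuits with groups. *STOC*, 2013.
- *Orbit: State tracking with orthogonal and triangular state-space models.* arXiv:2612.47027, 2027.
- J. Petty, W. Merrill and A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- Y. Sarrof, Y. Veitsman and M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.
- J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
- A. Thom. Convergent sequences in discrete groups. *Canad. Math. Bull.*, 2013.
- P. Varjú. Random walks in compact groups. *Documenta Mathematica*, 2013.
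- S. Yang, J. Kautz and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. *ICLR*, 2025.
- N. Zubić, F. Soldá, A. Sulser and D. Scaramuzza. Limits of deep learning: Sequence modeling through the lens of complexity theory. *ICLR*, 2025.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. *TMLR*, 2026.
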